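# Minibatch size for cutting plane methods in convex stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane method uses a minibatch subgradient only through the half-space it defines. The known guarantees for such methods require minibatches of size about $\varepsilon^{-2}$ to reach accuracy $\varepsilon$. We determine the size that is necessary. Under sub-Gaussian noise, the smallest minibatch with which any method can succeed from half-spaces alone has order $\varepsilon^{-1}\sqrt{\ln\varepsilon^{-1}}$, in every dimension. If the noise has a bounded moment of order $p\ge2$, the order is $\varepsilon^{-p/(p-1)}$. The upper bounds come from a vote among the half-spaces. With this vote, the ellipsoid method works at the smallest size and keeps its total sample count, both up to logarithms. For Lipschitz functions in high dimension, a normalized subgradient method attains the optimal minibatch size and the optimal number of minibatches at once, again up to logarithms. Without the vote, the ellipsoid method and normalized SGD both need size $\varepsilon^{-2}$. This closes a gap left open by Hazan, Levy and Shalev-Shwartz.

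**Keywords:** stochastic optimization, convex optimization, ellipsoid method, normalized gradient, minibatching

## Introduction

Risk minimization leads to the problem of minimizing $f(x)=\mathbb E_\xi f(x,\xi)$ from stochastic subgradients. To reduce the noise, one averages $r$ of them into a minibatch subgradient $w$. Several standard methods then discard the length of $w$. The ellipsoid method keeps only the half-space $\{y:\langle w,y-x\rangle\le0\}$. Normalized SGD makes the step
$$x\leftarrow x-h\,w/\|w\|. \tag{1}$$
Lengths are what make small minibatches unbiased, so for these methods $r$ limits the attainable accuracy, however many iterations are made.

We call a random point $\hat x$ an $(\varepsilon,\beta)$-solution if $\mathbb P\{f(\hat x)-f_*>\varepsilon\}\le\beta$, where $f_*$ is the optimal value. The ellipsoid method finds such a point with $r=\widetilde O(\varepsilon^{-2})$ [Gladin, Zaynullina, 2020]. The same size is used with faster cutting plane methods [Gladin et al., 2022; Obozov, Gasnikov, 2026]. For isotropic noise it can be divided by the dimension, but the exponent stays the same [Marsden et al., 2025]. For method (1), [Hazan et al., 2015] proved that size $\widetilde O(\varepsilon^{-2})$ suffices and that size $0.2/\varepsilon$ may fail, and left the gap open. Momentum removes the need for large minibatches on smooth problems [Cutkosky, Mehta, 2020], but it adds up gradients before normalizing and therefore uses their lengths.

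In this article we ask how large a minibatch must be if *any* use of its half-space is allowed. The exponent turns out to be $1$ for the best method and $2$ for the two classical ones.

Several ingredients come from earlier work.

- The bias of a median of means was bounded by the Berry–Esseen inequality in [Yin et al., 2018; Minsker, 2019]. These papers are the closest to our vote. They use the numerical values of the means, and their $1/r$ bias bounds involve the skewness of the noise.
- Voting on gradient signs appears in [Bernstein et al., 2019]. Recovery of a gradient direction from comparisons appears in [Karabag et al., 2021; Zhang, Li, 2024].
- We use random rotation as in [Suresh et al., 2017], a bisection tournament as in [Sidford, Zhang, 2023], and multilevel randomization as in [Blanchet, Glynn, 2015; Asi et al., 2021].
- Our general lower bound develops the rare-jump example of [Hazan et al., 2015].

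## Problem statement and results

Consider the problem
$$\min_{x\in Q}f(x). \tag{2}$$
Here $Q\subset\mathbb R^n$, $n\ge2$, is a known convex compact set of diameter $D$. It contains a ball of radius $\rho$ and lies in a ball of radius $R$. The function $f$ is convex and continuous, and $|f(x)-f(y)|\le B$ on $Q$. The norm $\|\cdot\|$ is Euclidean.

A stochastic subgradient at $x$ equals $g(x)+\zeta$, where $g(x)\in\partial f(x)$ and $\mathbb E\zeta=0$. The law of $\zeta$ may depend on $x$, and every sample is drawn afresh. We assume one of two conditions, and define a number $M$ accordingly:
$$\begin{aligned}
&\text{(G)}\quad \mathbb E\exp(\|\zeta\|^2/\sigma^2)\le e, && M:=\sigma\sqrt{\ln(er)};\\
&\text{(P)}\quad \mathbb E\|\zeta\|^p\le\sigma^p\ \text{ for some }p\ge2, && M:=\sigma r^{1/p}.
\end{aligned}$$
Condition (G) is the one used in [Gladin, Zaynullina, 2020]. In both cases
$$M\ge\sigma,\qquad \mathbb E\|\zeta\|^2\le\sigma^2,\qquad r\,\mathbb E\big[\|\zeta\|^2\mathbf 1\{\|\zeta\|>M\}\big]\le M^2. \tag{3}$$
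Under (P), the last inequality follows from $\|\zeta\|^2\le\|\zeta\|^p/M^{p-2}$ on the indicated event. Under (G), it follows because $se^{-s}$ decreases for $s\ge1$.

A **cut of size $r$** at $x$ is the vector $u=w/\|w\|$, where $w$ is the mean of $r$ stochastic subgradients at $x$. We set $u=0$ if $w=0$. A **cut method** is any adaptive, possibly randomized, algorithm that learns about $f$ only through cuts. It sees neither lengths nor function values.

Let $0<\varepsilon\le B$ and $\Pi:=2+n+r+\beta^{-1}+(B+\sigma D)/\varepsilon+R/\rho$. The notation $\widetilde O(\cdot)$ hides fixed powers of $\ln\Pi$. The results are as follows.

1. The best accuracy attainable with cuts of size at most $r$ lies between $MD/(32r)$ and $85MD/r$ (Theorem 4). Hence, for small $\varepsilon$, the smallest admissible size is
$$\Theta\Big(\frac{\sigma D}{\varepsilon}\sqrt{\ln\frac{\sigma D}{\varepsilon}}\Big)\ \text{ under (G)},\qquad \Theta\Big(\Big(\frac{\sigma D}{\varepsilon}\Big)^{p/(p-1)}\Big)\ \text{ under (P)}.$$

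2. Suppose that, for a small absolute constant $c_0$,
$$\frac Mr\le\frac{c_0\,\varepsilon}{D\ln^2\Pi}. \tag{4}$$
This exceeds the smallest size only by logarithmic factors. Then the ellipsoid method with voting needs $\widetilde O\big(n^2(1+\sigma^2D^2/(r\varepsilon^2))\big)$ cuts (Theorem 2).

3. Suppose that (4) holds and $\|g(x)\|\le L$. Then $\widetilde O\big(L(L+\sigma)D^2/\varepsilon^2\big)$ cuts suffice on average (Theorem 3). For $\sigma=O(L)$ and condition (G), this lowers the total sample count of normalized methods from the $\varepsilon^{-4}$ of [Hazan et al., 2015] to $\varepsilon^{-3}$.

4. Without voting, the ellipsoid method and method (1) have worst-case error of order at least $\sigma D/\sqrt r$ (Theorem 5).

The methods in items 2 and 3 use polynomially many arithmetic operations, given separation or projection for $Q$. The method behind the logarithm-free upper bound in item 1 uses exponentially many cuts in $n$.

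## Proof of convergence

**Definition 1.** A unit vector $v$ is an *$\eta$-direction* at $x$ if $\|\lambda v-g(x)\|\le\eta$ for some $\lambda\ge0$.

Such a vector has two properties. By convexity and the Cauchy–Schwarz inequality,
$$f(y)\ge f(x)+\lambda\langle v,y-x\rangle-\eta\|y-x\|\qquad\forall y\in Q. \tag{5}$$
Also, if $g=g(x)\ne0$, then
$$\big\|v-g/\|g\|\big\|\le2\eta/\|g\|. \tag{6}$$
For $\lambda>0$, (6) is the usual bound on the distance between normalized vectors. For $\lambda=0$, its right side is at least $2$.

The first lemma shows that the sign of a minibatch carries information at scale $1/r$, well below its standard deviation. We use the Berry–Esseen inequality in the form of [Chen, Shao, 2001]: if $X_l$ are independent and centered, and $\sum_l\mathbb EX_l^2=1$, then
$$\sup_y\Big|\mathbb P\Big\{\sum_lX_l\le y\Big\}-\Phi(y)\Big|\le4.1\sum_l\mathbb E\big[X_l^2\min(1,|X_l|)\big],$$
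where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Let $\xi_1,\dots,\xi_r$ be independent copies of a centered variable $\xi$. Suppose that $\mathbb E\xi^2\le s^2$ and $r\,\mathbb E[\xi^2\mathbf 1\{|\xi|>m\}]\le m^2$, where $m>0$. If $0<\gamma\le1/4$ and $\mu\ge41m/r+5\gamma s/\sqrt r$, then*
$$\mathbb P\Big\{\mu+\frac1r\sum_l\xi_l>0\Big\}\ge\frac12+\gamma .$$

*Proof.* Put $\omega^2=r\,\mathbb E\xi^2$ and $t=r\mu$, so that $t\ge41m+5\gamma\omega$. If $t\ge2\omega$, Chebyshev's inequality gives probability at least $3/4$.

Otherwise $\omega>t/2>m$, and
$$\frac r{\omega^3}\,\mathbb E\big[\xi^2\min(|\xi|,\omega)\big]\le\frac{m\omega^2+\omega m^2}{\omega^3}\le\frac{2m}\omega .$$
By concavity, $\Phi(y)\ge1/2+y/5$ on $[0,2]$. The probability is therefore at least
$$\Phi(t/\omega)-\frac{8.2\,m}\omega\ge\frac12+\frac{t-41m}{5\omega}\ge\frac12+\gamma.\qquad\square$$

Given cuts $u^1,\dots,u^k$ at one point, call a vector $z$ **approved** if $\langle u^l,z\rangle>0$ for more than $k/2$ indices $l$. The vectors $z$ and $-z$ cannot both be approved.

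> **Algorithm 1. Vote among $k$ cuts at $x$**
>
> 1. Obtain $k$ cuts of size $r$ at $x$. Draw a uniformly random orthonormal basis $e_1,\dots,e_n$.
> 2. For $a,b\in\{\pm e_1,\dots,\pm e_n\}$, say that $b$ *beats* $a$ if $b-a$ is approved. Choose an $a$ that is beaten by the fewest vectors.
> 3. For each $i$, set $t_i:=\sup\{t\in[-1,1]:e_i-ta\text{ is approved}\}$. Set $t_i:=-1$ if there is no such $t$.
> 4. Return $v:=\sum_it_ie_i\big/\big\|\sum_it_ie_i\big\|$.

If $e_i=\pm a$, then $t_i\in\{-1,1\}$, so $v$ is well defined. Each $t_i$ is found by sorting $k$ ratios.

**Lemma 2.** *Let $C_0=2^{13}$, $\alpha\in(0,1)$, $\Lambda\ge\ln(2nrk/\alpha)$ and $k\ge C_0\Lambda$. With probability at least $1-\alpha$, Algorithm 1 returns an $\eta$-direction with*
$$\eta=C_0\Lambda\Big(\frac Mr+\frac\sigma{\sqrt{kr}}\Big).$$

*Proof.* Write $g=g(x)$. Coordinates and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ refer to the random basis.

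*Step 1: the basis spreads the noise.* Put $\kappa^2=4\Lambda/n$, and let $\mathcal E$ be the event $\|\zeta\|_\infty>\kappa\|\zeta\|$. The spherical cap $\{e:\langle e,e_0\rangle>\kappa\}$, for a unit vector $e_0$, has measure at most $e^{-n\kappa^2/2}$ [Ball, 1997]. So for fixed $\zeta$, the event $\mathcal E$ has probability at most $2ne^{-2\Lambda}\le\alpha/(2nr)$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha/2$ the basis satisfies
$$\mathbb E_\zeta\big[\|\zeta\|^2\mathbf 1_{\mathcal E}\big]\le\frac{\sigma^2}{nr}\le\frac{\kappa^2\sigma^2}r .$$
Fix such a basis, and put $s=\sqrt2\kappa\sigma$ and $m=\sqrt2\kappa M$. Splitting according to $\mathcal E$ and using (3), we obtain
$$\mathbb E\|\zeta\|_\infty^2\le s^2,\qquad r\,\mathbb E\big[\|\zeta\|_\infty^2\mathbf 1\{\|\zeta\|_\infty>m\}\big]\le\kappa^2M^2+\kappa^2\sigma^2\le m^2 .$$

*Step 2: the majority is right.* Put $\gamma=\sqrt{512\Lambda/k}\le1/4$ and $\tau=41m/r+5\gamma s/\sqrt r$. Let $z\ne0$ satisfy $\langle g,z\rangle\ge\tau\|z\|_1$. Lemma 1, applied to $\xi=\langle\zeta,z\rangle/\|z\|_1$, gives $\mathbb P\{\langle u,z\rangle>0\}\ge1/2+\gamma$.

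Consider the half-spaces $\{u:\langle u,z\rangle>0\}$ for which $z$ has at most two nonzero coordinates. They pick out at most $n^2(k+1)^2$ subsets of any $k$ points. By the Vapnik–Chervonenkis inequality [Devroye et al., 1996, Theorem 12.5], all their frequencies are within $\gamma/2$ of their probabilities, except with probability
$$8n^2(k+1)^2e^{-k\gamma^2/128}\le\alpha/2 .$$
Outside this exceptional event, every such $z$ with $\|z\|_1\le2$ satisfies
$$\langle g,z\rangle\ge2\tau\ \Longrightarrow\ z\text{ is approved}\ \Longrightarrow\ \langle g,z\rangle>-2\tau . \tag{7}$$
The second implication is the first one applied to $-z$.

*Step 3: reconstruction.* Let $a_*$ be a signed basis vector with $\langle g,a_*\rangle=\|g\|_\infty$, and put $G=\langle g,a\rangle$. Suppose that $G\le\|g\|_\infty-4\tau$. By (7), every vector that beats $a_*$ also beats $a$. Moreover, $a_*$ beats $a$ but does not beat itself. This contradicts the choice of $a$. Hence $G>\|g\|_\infty-4\tau$.

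If $G\le0$, then $\|g\|\le4\tau\sqrt n$, and we take $\lambda=0$ in Definition 1. If $G>0$, then (7) applied to $e_i-ta$ gives
$$\min(G,\ g_i-2\tau)\le Gt_i\le\max(-G,\ g_i+2\tau).$$
Since $|g_i|<G+4\tau$, it follows that $|Gt_i-g_i|\le4\tau$ for all $i$.

In both cases $v$ is a $4\tau\sqrt n$-direction, and
$$4\tau\sqrt n=8\sqrt{2\Lambda}\Big(\frac{41M}r+\frac{5\sqrt{512\Lambda}\,\sigma}{\sqrt{kr}}\Big)\le\eta.\qquad\square$$

In the rest of this section, the number of votes and the size of each vote are bounded by a fixed power of $\Pi$. We take $\alpha$ to be a sufficiently high negative power of $\Pi$, and use one value $\Lambda=O(\ln\Pi)$ for all votes. We also put
$$\delta:=\varepsilon/(C_1\ln\Pi),$$
where $C_1$ is a sufficiently large absolute constant. The constant $c_0$ in (4) is chosen so that $C_0\Lambda M/r\le\delta/(16D)$. Lemma 2 then gives the following.

**Corollary 1.** *Under (4), for every $\eta\ge\delta/(8D)$, a vote among $\widetilde O(1+\sigma^2/(r\eta^2))$ cuts returns an $\eta$-direction with probability at least $1-\alpha$.*

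The next lemma selects a good point from a sequence without function values. It is cheaper when consecutive points are close.

**Lemma 3.** *Assume (4). Let $x_0,\dots,x_T\in Q$, where $T$ is bounded by a fixed power of $\Pi$. Put $H=\lceil\log_2(T+1)\rceil$ and $\ell=\sum_t\|x_{t+1}-x_t\|$. Using*
$$\widetilde O\Big(T+\frac{\sigma^2D\ell}{r\varepsilon^2}\Big)$$
*cuts, one can find a point $\hat x$ such that $f(\hat x)\le\min_tf(x_t)+3H\delta$ with probability at least $1-\beta/2$.*

*Proof.* We first describe a match between points $a\ne b$. Put $\varphi(t)=f(a+t(b-a))$ and $\theta=\delta/B\le1/2$. By convexity, $\varphi$ is $(B/\theta)$-Lipschitz on $[\theta,1-\theta]$. Its minimum there is at most $\min(f(a),f(b))+\delta$.

Bisect $[\theta,1-\theta]$ until the remaining interval has length at most $\theta^2$. At each midpoint, obtain a $(\delta/\|b-a\|)$-direction $v$. Keep the left half if $\langle v,b-a\rangle\ge0$, and the right half otherwise.

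Suppose that a minimizer of $\varphi$ on $[\theta,1-\theta]$ lies to the right of the final interval. The right endpoint of that interval is then a midpoint at which the left half was kept. By (5), its value exceeds the minimum by at most $\delta$. The other side is symmetric. On the final interval $\varphi$ varies by at most $\delta$. So any point of that interval, which we call the winner, has value at most $\min(f(a),f(b))+3\delta$.

Now play a knockout tournament of depth $H$, always pairing neighbors in the sequence. The claimed accuracy follows by induction on the level, and the probability bound follows from a union bound over the votes.

By Corollary 1, a match costs $\widetilde O(1+\sigma^2D\|a-b\|/(r\varepsilon^2))$ cuts. Both of its players lie in the convex hull of one block of consecutive points. Hence $\|a-b\|$ is at most the length of the path through that block. The blocks of one level are disjoint, so these lengths sum to at most $\ell$. $\square$

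Recall that $w$ is a $\delta$-subgradient at $x$ if $f(y)\ge f(x)+\langle w,y-x\rangle-\delta$ for all $y\in Q$. The ellipsoid method starts from a ball containing $Q$, with center $c^0$ and $H_0=R^2I$. Its step is
$$c^{j+1}=c^j-\frac1{n+1}\frac{H_jw}{\sqrt{w^TH_jw}},\qquad H_{j+1}=\frac{n^2}{n^2-1}\Big(H_j-\frac2{n+1}\frac{H_jww^TH_j}{w^TH_jw}\Big). \tag{8}$$
Here $w$ is a $\delta$-subgradient if $c^j\in Q$, and a vector separating $c^j$ from $Q$ otherwise.

**Theorem 1** [Gladin et al., 2020]. *After $N\ge2n^2\ln(R/\rho)$ steps, some center $c^j\in Q$ satisfies*
$$f(c^j)-f_*\le\frac{BR}\rho\,e^{-N/(2n^2)}+\delta .$$

**Theorem 2.** *Assume (4). Run $N=\lceil2n^2\ln(2BR/(\rho\varepsilon))\rceil$ steps of (8). At each feasible center, let $w$ be the output of the vote of Corollary 1 with $\eta=\delta/D$. Apply Lemma 3 to the feasible centers. This cut method returns an $(\varepsilon,\beta)$-solution of (2) and uses*
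$$\widetilde O\Big(n^2\Big(1+\frac{\sigma^2D^2}{r\varepsilon^2}\Big)\Big)$$
*cuts of size $r$.*

*Proof.* With probability at least $1-\beta/2$, all votes succeed. By (5), each output $v$ then has a multiple $\lambda v$, $\lambda\ge0$, that is a $\delta$-subgradient.

If some $\lambda$ is zero, the corresponding center is $\delta$-optimal. Otherwise Theorem 1 applies, because (8) does not change when $w$ is multiplied by a positive number. In both cases, some feasible center has error at most $\varepsilon/2+\delta$.

Lemma 3 adds $3H\delta$, and $(1+3H)\delta\le\varepsilon/2$ by the choice of $C_1$. The number of cuts follows from Corollary 1 and Lemma 3 with $\ell\le ND$. $\square$

For $r\le\sigma^2D^2/\varepsilon^2$, the total number of samples is $\widetilde O(n^2\sigma^2D^2/\varepsilon^2)$, the same as with large minibatches. In fixed dimension this is optimal up to logarithms, even for methods that see the samples themselves [Nemirovski, Yudin, 1983].

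In high dimension, a full vote at every step would be too expensive. We therefore randomize the size of the vote.

**Theorem 3.** *Let $\|g(x)\|\le L$ on $Q$. Take $B=LD$, omit $R/\rho$ from $\Pi$, and assume (4). There is a cut method that returns an $(\varepsilon,\beta)$-solution of (2) using, in expectation,*
$$\widetilde O\Big(\frac{L^2D^2}{\varepsilon^2}+\frac{L\sigma^2D^3}{r\varepsilon^3}\Big)\le\widetilde O\Big(\frac{L(L+\sigma)D^2}{\varepsilon^2}\Big)$$
*cuts of size $r$.*

*Proof.* *Step 1: the step direction.* Put $\eta=\delta/(8D)$ and $k_j=2^j\lceil C_0\Lambda\rceil$. Let $J\ge0$ be the least integer with $C_0\Lambda\sigma/\sqrt{k_Jr}\le\eta/2$. We may assume that $\alpha\le\min(2^{-J},\eta/L)$.

Let $v_j$ denote the output of a vote among $k_j$ cuts at $x$, and let $\eta_j$ be its accuracy in Lemma 2. Then $\eta_J\le\eta$. If $J\ge1$, the minimality of $J$ and the bound $C_0\Lambda M/r\le\eta/2$ give
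$$\eta_j\le3C_0\Lambda\sigma/\sqrt{k_jr}\qquad(0\le j\le J). \tag{9}$$
Define a random vector $d$ by
$$d=\begin{cases}v_0+2^j(v_j-v_{j-1})&\text{with probability }2^{-j},\quad j=1,\dots,J,\\ v_0&\text{with probability }2^{-J}.\end{cases}$$
Only the votes that appear in $d$ are carried out. Thus $\mathbb Ed=\mathbb Ev_J$ and $\mathbb E\|d\|\le1+2J$, and the expected number of cuts is at most $(1+2J)k_0=\widetilde O(1)$.

Let $g=g(x)\ne0$. By (6),
$$\Big\|\mathbb Ed-\frac g{\|g\|}\Big\|\le\frac{2\eta}{\|g\|}+2\alpha\le\frac\delta{2D\|g\|},\qquad \mathbb E\Big\|v_j-\frac g{\|g\|}\Big\|^2\le\frac{4\eta_j^2}{\|g\|^2}+4\alpha .$$
The second bound and (9) give, for an absolute constant $C_2$,
$$\mathbb E\|d\|^2\le2+2\sum_{j=1}^J2^j\,\mathbb E\|v_j-v_{j-1}\|^2\le C_2\Big(1+\frac V{\|g\|^2}\Big),\qquad V:=\frac{(J+1)\Lambda^2\sigma^2}r .$$

*Step 2: descent.* Let $x_{t+1}$ be the projection of $x_t-hd_t$ onto $Q$, where
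$$h=\frac\delta{2C_2(L+VD/\delta)} .$$
Fix a minimizer $x_*$. As long as $f(x_t)-f_*>\delta$, the vector $g=g(x_t)$ satisfies $\langle g,x_t-x_*\rangle>\delta$ and $\delta/D\le\|g\|\le L$. Conditionally on the past, we therefore have
$$\langle\mathbb Ed_t,x_t-x_*\rangle\ge\frac\delta{2\|g\|},\qquad h\,\mathbb E\|d_t\|^2\le\frac\delta{2\|g\|} .$$
It follows that
$$\mathbb E\|x_{t+1}-x_*\|^2\le\|x_t-x_*\|^2-\frac{h\delta}{2L}.$$
By optional stopping and Markov's inequality, from any starting point a $\delta$-optimal point is visited within $T_0=\lceil4LD^2/(h\delta)\rceil$ steps with probability at least $1/2$. After $T=T_0\lceil\log_2(2/\beta)\rceil$ steps, this probability is at least $1-\beta/2$.

*Step 3: selection.* Apply Lemma 3 to $x_0,\dots,x_T$. The error is at most $(1+3H)\delta\le\varepsilon$. We have $\mathbb E\ell\le Th(1+2J)$ and $h\le\delta^2/(2C_2VD)$, so the selection costs $\widetilde O(T)$ cuts in expectation. Substituting $h$ into $T$ gives the first bound of the theorem. The second follows because (4) implies $r\ge\sigma D/\varepsilon$. $\square$

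In sufficiently high dimension, $\Omega(L^2D^2/\varepsilon^2)$ queries are necessary even without noise [Woodworth, Srebro, 2017]. So for $\sigma=O(L)$, the number of cuts in Theorem 3 is optimal up to logarithms. The next section shows that their size is too.

## The smallest minibatch

**Theorem 4.** *Fix $Q$, $r$ and one of the conditions (G), (P).*

*(a) For every $\beta\in(0,1)$, some cut method returns an $(85MD/r,\ \beta)$-solution of (2) from finitely many cuts of size $r$.*

*(b) Let $B\ge MD/r$. Consider any cut method that makes any number of calls, with adaptively chosen sizes not exceeding $r$. There is a linear function $f$ with $\|g\|\le M/r$ on which its error is at least $MD/(32r)$ with probability at least $1/2$.*

*Proof of (a).* Put $\tau=42M/r$. Apply Lemma 1 with $m=M$, $s=\sigma$ and a sufficiently small $\gamma$. Half-spaces through the origin have VC dimension $n$. Hence, for sufficiently large $k$, the following holds with probability as close to one as we wish: every unit vector $z$ with $\langle g,z\rangle\ge\tau$ is approved.

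Choose a unit vector $v$ that minimizes
$$\Delta(v):=\sup\big(\{0\}\cup\{-\langle v,z\rangle:\ z\text{ is approved},\ \|z\|=1\}\big).$$
We claim that $v$ is a $2\tau$-direction. This is clear if $\|g\|\le2\tau$.

Otherwise define $\phi\in(0,\pi/6)$ by $\sin\phi=\tau/\|g\|$. Every approved unit vector has $\langle g,z\rangle>-\tau$, so $\Delta(v)\le\Delta(g/\|g\|)\le\sin\phi$. Let $\psi$ be the angle between $v$ and $g$, and suppose that $\psi>2\phi$.

In a plane containing $v$ and $g$, take the unit vector $z$ at angle $\min(\pi/2-\phi,\ \pi-\psi)$ from $g$, on the side opposite to $v$. This vector is approved. Its angle with $v$ exceeds $\pi/2+\phi$, so $\Delta(v)>\sin\phi$, a contradiction. Thus $\psi\le2\phi$, and the distance from $g$ to the ray through $v$ is at most $\|g\|\sin2\phi\le2\tau$.

Next, shrink $Q$ by the factor $1-\theta$ toward the center of its inner ball, and call the result $Q'$. Then $\min_{Q'}f\le f_*+\theta B$. On $Q'$, all subgradients have norm at most $L'=B/(\theta\rho)$.

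Take a finite $(h/2)$-net $\{x_j\}$ of $Q'$. With probability at least $1-\beta$, the construction above gives a $2\tau$-direction $v_j$ at every $x_j$. Define the continuous vector field
$$F(x)=\sum_j\max(0,\ h-\|x-x_j\|)\,v_j .$$
By Brouwer's theorem, the map that sends $x$ to the projection of $x-F(x)$ onto $Q'$ has a fixed point $\hat x$. The method returns this point. It satisfies $\langle F(\hat x),y-\hat x\rangle\ge0$ for all $y\in Q'$.

Let $y$ minimize $f$ on $Q'$. For some $j$ with $\|x_j-\hat x\|<h$, we have $\langle v_j,y-\hat x\rangle\ge0$. Then $\langle g(x_j),y-\hat x\rangle\ge-2\tau D$, and therefore
$$f(y)\ge f(x_j)+\langle g(x_j),y-x_j\rangle\ge f(\hat x)-2\tau D-2L'h .$$
It remains to choose $\theta$, and then $h$, so that $\theta B+2L'h\le MD/r$.

*Proof of (b).* Let $e_0$ be a unit vector along a diameter of $Q$. Put $A=M/2$ and $q=1/(4r)$. Consider the loss $X\langle e_0,x\rangle$, where
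$$X=\begin{cases}A&\text{with probability }q,\\-b&\text{with probability }1-q.\end{cases}$$
The two instances are $b=A/(8r)$ and $b=A/r$. In the first, $\mathbb EX\ge A/(8r)$. In the second, $\mathbb EX\le-A/(2r)$. In both, $|\mathbb EX|\le M/r$.

The noise $|X-\mathbb EX|$ is at most $M$ with probability $q$, and at most $M/(4r)$ otherwise. For the value of $M$ in (G), this gives $\mathbb E\exp(\|\zeta\|^2/\sigma^2)\le e/4+e^{1/16}<e$. For the value in (P), it gives $\mathbb E\|\zeta\|^p\le\sigma^p/4+(\sigma/4)^p<\sigma^p$. So both instances are admissible.

In both instances $A>(r-1)b$. A cut of size at most $r$ therefore equals $e_0$ if the minibatch contains the value $A$, and $-e_0$ otherwise. Its law is the same in the two instances, and so is the law of the output $\hat x$.

The two objectives are minimized at opposite ends of the range of $\langle e_0,\cdot\rangle$ on $Q$, which has length $D$. For one of the two ends, $\langle e_0,\hat x\rangle$ is at distance at least $D/2$ from it with probability at least $1/2$. In the corresponding instance, the error is at least $AD/(16r)=MD/(32r)$. $\square$

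For $p=2$ the threshold is $\sigma^2D^2/\varepsilon^2$. Thus a variance bound alone permits no saving, and the tails of the noise determine the exponent of the minibatch size.

## Two examples

We finish by examining the two classical methods when they are run directly on the cuts. The examples are analytic, and we report no numerical experiments. Both satisfy (G).

**Theorem 5.**

*(a) Let $Q$ be the unit ball, which is also the initial ellipsoid. For every $r$ there is a linear objective on which, with probability greater than $1/2$, all centers of method (8) have error at least $\sigma D/(80\sqrt r)$.*

*(b) There are absolute constants $a,c,r_0>0$ with the following property. For every $r\ge r_0$ there is a distribution of convex $10\sigma$-Lipschitz losses on $\mathbb R^2$ whose mean has a minimizer of norm at most $4$. Start method (1) at the origin, with any predetermined step sizes $0<h_t\le h$. The probability that it ever visits a point with error at most $a\sigma/(2\sqrt r)$ is at most $e^{-c/h}$.*

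*Proof of (a).* Let $e_1$ be the first coordinate vector. Take $f(x)=\mu x_1$ with $\mu=\sigma/(8\sqrt r)$. Take $\zeta=\sigma Ze_1/2$ with $Z$ standard normal, so that $\mathbb E\exp(\|\zeta\|^2/\sigma^2)=\sqrt2$. The cuts are $s_je_1$, where the signs $s_j$ are independent and $\mathbb Es_j=2\Phi(1/4)-1\le0.2$.

By (8), the matrices $H_j$ are diagonal, with $(H_j)_{11}=(n/(n+1))^{2j}$. Hence
$$c^N=-\sum_{j<N}a_js_je_1,\qquad a_j=\frac1{n+1}\Big(\frac n{n+1}\Big)^j,\qquad\sum_{j\ge0}a_j=1,\qquad\sum_{j\ge0}a_j^2=\frac1{2n+1}.$$
In particular, all centers are feasible. By Hoeffding's maximal inequality,
$$\mathbb P\Big\{\sup_N\sum_{j<N}a_j(s_j-\mathbb Es_j)>0.6\Big\}\le e^{-0.18(2n+1)}<\frac12 .$$
Outside this event, every center has first coordinate at least $-0.8$. Its error is then at least $0.2\mu=\sigma D/(80\sqrt r)$.

*Proof of (b).* Let $Z$ be standard normal, and let $U$ be the unit vector along $(a+Z,\ a)$. The first coordinate of $U$ is an odd function of $a+Z$ bounded by $1$. Comparing the laws of $a+Z$ and $Z$ in total variation gives $\mathbb EU_1\le a$. By Fatou's lemma,
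$$\frac{\mathbb EU_2}a=\mathbb E\big[((a+Z)^2+a^2)^{-1/2}\big]\to\infty\qquad(a\to0).$$
Fix $a\in(0,1)$ with $\mathbb EU_2\ge4a$, and put $z=(2,-1)$. Then $\langle z,\mathbb EU\rangle\le-2a$.

Let $\mu=a\sigma/\sqrt r$. Consider the losses $f(x)+\sigma\xi x_1$, where $\xi$ is a uniform random sign and
$$f(x)=\max\{\mu(x_1+x_2),\ -\sigma(4x_1+7x_2),\ -\mu\}.$$
The oracle uses the gradient of an active affine piece. The minimum $-\mu$ is attained at $(-3,2)$. Every point with error at most $\mu/2$ satisfies
$$\langle z,x\rangle=6(x_1+x_2)-(4x_1+7x_2)\le-3 . \tag{10}$$

Until such a point is reached, only the first two pieces can be active. Let $Z_r$ be the sum of $r$ signs divided by $\sqrt r$.

- On the first piece, the cut $u$ points along $(a+Z_r,\ a)$. By the central limit theorem, $\mathbb Eu\to\mathbb EU$ as $r\to\infty$.
- On the second piece, it points along $(-4+Z_r/\sqrt r,\ -7)$. Hence $\langle z,\mathbb Eu\rangle\to-1/\sqrt{65}$.

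So for $r\ge r_0$, we have $\langle z,\mathbb Eu\rangle\le-c$ on both pieces, with an absolute constant $c>0$.

Put $\theta=2c/(5h)$. Since $|\langle z,u\rangle|\le\sqrt5$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\theta h_t\langle z,u\rangle\big)\le\exp\big(-c\theta h_t+\tfrac52\theta^2h_t^2\big)\le1 .$$
Thus $\exp(-\theta\langle z,x_t\rangle)$, stopped at the first point with error at most $\mu/2$, is a nonnegative supermartingale with initial value $1$. By (10) and the maximal inequality, such a point is reached with probability at most $e^{-3\theta}\le e^{-c/h}$. $\square$

Part (a) shows that the minibatch size in [Gladin, Zaynullina, 2020] is tight, up to logarithms, for the algorithm analyzed there. Part (b) shows that method (1), with steps of order $\varepsilon$, needs size of order $\varepsilon^{-2}$ already in the plane and for bounded noise. The gap in [Hazan et al., 2015] therefore closes at its upper end for that method, and at its lower end, up to logarithms, for cut methods as a class on convex problems.
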